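# Spectral embedding of weighted graphs with a data-dependent transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge weights are often transformed before spectral embedding, and the transformation is often picked after looking at the graph. We determine how much of this freedom the limit theory of spectral embedding can bear. Under a weighted stochastic block model on $n$ nodes, the central limit theorem holds simultaneously over a class of transformations if and only if the Rademacher complexity of the class at sample size $n^2$ is $o(n^{-1/2})$. The worst two-to-infinity error over the class is determined, up to constants, by the complexity at sample size $n$. For example, the central limit theorem survives a search over step functions exactly when there are $o(n)$ steps, and over a Hölder ball exactly when the exponent exceeds $1/4$. Every class well above the threshold can make a graph of pure noise display any prescribed point cloud. Convex classes of this size can also make any of their members look arbitrarily good, as measured by Chernoff information, through a vanishing perturbation.

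## 1 Introduction

The numbers attached to the edges of a network rarely come on a natural scale. Counts may be tempered and p-values thresholded, and each option gives a different spectral embedding. An analyst will typically try several and keep the one that shows the clearest structure.

Gallagher et al. (2019) developed the theory for comparing these options. They proved a two-to-infinity bound and a central limit theorem for the embedding of a weighted graph. Following Tang and Priebe (2018), they then ranked transformations by the Chernoff information between the limiting Gaussian clusters. In their Section 5 they caution that the theory does not cover a transformation chosen from the data. This raises three questions about a search over a class of transformations:

- **Accuracy.** How far can the search move a node from its latent position?
- **Shape.** When do the clusters remain Gaussian, and when can the search create structure that is not there?
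- **Selection.** When does the separation seen in the embedding reflect the true Chernoff information?

We answer these questions for general classes. The lower bounds hold class by class, so the result is a characterization of the searches that the central limit theorem tolerates.

Some particular data-dependent transformations have been analyzed before. Cape, Yu and Liao (2024) prove asymptotic normality after passing to ranks, and Montanari, Ruan and Yan (2018) denoise a matrix using an estimated score function. For parametrized random matrices with sub-Gaussian increments, Franguridi and Moon (2019) bound the spectral norm uniformly in the parameter. To our knowledge, no earlier work gives a limit theorem for embeddings that is uniform over a general class of transformations, or a converse to one.

The closest precedent for our threshold is in projection pursuit. For $n$ independent standard Gaussian vectors, all one-dimensional projections look Gaussian if the dimension is $o(n)$ (Diaconis and Freedman, 1984), while any distribution can be produced if the dimension is much larger than $n$ (Bickel, Kur and Nadler, 2018). Montanari and Zhou (2022) study the proportional regime. Those results use linearity and Gaussianity, and our step function example is their network analogue. For a general class neither property is available. Instead, we use the ghost sample of Vapnik and Chervonenkis (1971) with biased signs, which writes a chosen pattern into the transformed matrix and leaves exchangeable noise behind.

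Section 2 states the practical conclusions and Section 3 works them out for p-values and counts. Section 4 contains the results on accuracy and shape, and Section 5 those on Chernoff information. Section 6 concludes. The proofs are collected in the Appendix.

## 2 Executive summary

Let $\mathcal G_n$ be the class of transformations that might be tried on a graph with $n$ nodes. Its Rademacher complexity $R_m$ (Definition 3) measures how well its members can correlate with random signs on $m$ edge weights. The noise in the embedding has size $n^{-1/2}$. Moving one node requires fitting about $n$ edges, while moving a positive fraction of the nodes requires fitting about $n^2$. The relevant quantities are therefore
$$R_n\qquad\text{and}\qquad \kappa_n=n^{1/2}R_{n^2}.$$

- The largest error that the search can cause at a node is of order $R_n+\sqrt{\log n/n}$.
- If $\kappa_n\to0$, the clusters have their predicted Gaussian shape, however the transformation is picked. Maximizing a robust measure of the observed separation is then asymptotically as good as maximizing the true Chernoff information. No data need be held out.
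- If $\kappa_n\not\to0$, some transformation in the class makes a cluster non-Gaussian.
- If $\kappa_n\to\infty$, clusters, rings and gaps in the scree plot can all be produced from noise.

## 3 Applications

### 3.1 Networks of p-values

In the p-value model of Gallagher et al. (2019), the weights between communities $k$ and $\ell$ have distribution $(1-\rho)\delta_1+\rho\,\mathrm{Beta}(\alpha_{k\ell},1)$, with $\rho>0$ and $0<\alpha_{k\ell}\le1$. Take $g_0(x)=-\log x$ and suppose its block mean matrix is nonsingular. Consider adjustments
$$\mathcal G_n=\{g_0+\theta f:f\in\mathcal F_n\},$$
where $\mathcal F_n$ consists of functions $[0,1]\to[-1,1]$. For a small constant $\theta>0$, Assumption 1 below holds. Theorems 1 and 2 give the following, using the complexities computed in Appendix C.

| Class $\mathcal F_n$ | Order of $R_m$ | Worst two-to-infinity error | Uniform central limit theorem |
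|---|---|---|---|
| Monotone | $m^{-1/2}$ | $\sqrt{\log n/n}$ | holds |
| Constant on $J$ equal bins | $\min(1,\sqrt{J/m})$ | $\sqrt{(J+\log n)/n}$, for $J=o(n)$ | holds iff $J=o(n)$ |
| Unit $s$-Hölder ball, $s<1/2$ | $m^{-s}$ | $n^{-s}$ | holds iff $s>1/4$ |

The last row separates the two limit theorems. For $1/4<s<1/2$, a search can displace individual nodes by a polynomial multiple of the noise level. Yet it cannot change the shape of any cluster.

If $J/n\to\infty$ or $s<1/4$, then Theorem 4(ii) applies. A vanishing adjustment to the logarithm then makes the observed Chernoff information diverge.

### 3.2 Networks of counts

Suppose the weights are counts with eight finite moments. Consider the tempering maps $x\mapsto\mathbb I(x>0)x^\gamma$, over any set of $\gamma\in[0,1]$ on which Assumption 1(ii) holds. Here $R_m=O(m^{-1/2})$. By Theorem 4(i), one may choose $\gamma$ by fitting a Gaussian to each community and maximizing the resulting Chernoff information. The chosen $\gamma$ is asymptotically optimal, and the central limit theorem still describes its embedding.

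## 4 Embedding over a class of transformations

**Definition 1 (Weighted stochastic block model).** The nodes are divided into communities $V_1,\dots,V_K$, of sizes $n_k$ with $n_k/n\to\pi_k>0$. The matrix $A$ is symmetric, its entries above the diagonal are independent, and $A_{ij}\sim H_{k\ell}=H_{\ell k}$ for $i\in V_k$, $j\in V_\ell$. The number $K$ and the distributions $H_{k\ell}$ do not depend on $n$.

Independently sampled labels are covered by conditioning on them.

For $g:\mathbb R\to\mathbb R$, let $g(A)$ have entries $g(A_{ij})$ and zero diagonal. Let $B_{k\ell}(g)$ and $\sigma^2_{k\ell}(g)$ be the mean and variance of $g$ under $H_{k\ell}$. Suppose $B(g)$ has $p$ positive and $q=K-p$ negative eigenvalues. Write $I_{p,q}$ for the corresponding diagonal sign matrix and $\mathbb O(p,q)=\{Q:Q^\top I_{p,q}Q=I_{p,q}\}$.

**Definition 2 (Spectral embedding).** The $d$-dimensional embedding of a symmetric matrix is $\hat U|\hat\Lambda|^{1/2}$. Here $\hat\Lambda$ holds its $d$ eigenvalues of largest modulus, positive ones first, and $\hat U$ holds corresponding orthonormal eigenvectors. Let $\hat X(g)$ and $X_B$ be the $K$-dimensional embeddings of $g(A)$ and $B(g)$. The matrix $X(g)$ of latent positions has row $(X_B)_k$ at each node of $V_k$.

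For fixed $g$, the limiting covariance of community $k$ in Gallagher et al. (2019, Corollary 1) can be written as
$$\Sigma_k(g)=L^\top\Gamma_k(g)L,\qquad L=X_B^{-\top}I_{p,q},\qquad \Gamma_k(g)=\operatorname{diag}_\ell\{\sigma^2_{k\ell}(g)/\pi_\ell\}.$$

**Definition 3 (Complexity).** For independent $\xi_t\sim H_{k\ell}$ and independent uniform signs $\varepsilon_t$, put
$$R^{k\ell}_m=\mathbb E\sup_{g\in\mathcal G_n}\Big|\frac1m\sum_{t=1}^m\varepsilon_tg(\xi_t)\Big|,\qquad R_m=\max_{k,\ell}R_m^{k\ell},\qquad\kappa_n=n^{1/2}R_{n^2}.$$
The dependence of $R_m$ on $\mathcal G_n$ is suppressed.

### 4.1 Asymptotics

The following conditions are in force throughout.

**Assumption 1.** There are a function $G$ and a constant $c_0>0$, not depending on $n$, such that the non-empty classes $\mathcal G_n$ satisfy:

(i) *(Envelope)* $|g|\le G$ for all $g\in\mathcal G_n$, and $\int G^8\,dH_{k\ell}<\infty$ for all $k,\ell$.

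(ii) *(Non-degeneracy)* For all $g\in\mathcal G_n$, the singular values of $B(g)$ and the variances $\sigma^2_{k\ell}(g)$ are at least $c_0$.

(iii) *(Measurability)* Each $g\in\mathcal G_n$ is the pointwise limit of a sequence from a fixed countable subclass of measurable functions.

The constants in $\lesssim$ and $\asymp$ do not depend on $n$ or $g$. "With high probability" means with probability tending to one, and outer probabilities are used where needed.

A *choice* $\hat g$ is a random element of $\mathcal G_n$. It may depend on $A$, on the model and on auxiliary randomness. Our upper bounds are uniform in $g$, so they cover every choice. Our lower bounds construct a choice, and so show that the class contains a misleading transformation.

Write $\|\cdot\|_{2\to\infty}$ for the largest Euclidean norm of a row.

**Theorem 1 (Two-to-infinity norm).** *If $R_n\to0$, then with high probability*
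$$\sup_{g\in\mathcal G_n}\ \inf_{Q\in\mathbb O(p,q)}\|\hat X(g)Q-X(g)\|_{2\to\infty}\ \asymp\ R_n+\sqrt{\frac{\log n}{n}}.$$

The second term is the rate familiar from entrywise analysis of a single matrix with light tails (Abbe et al., 2020). The first is the cost of the search.

For distributions on $\mathbb R^K$, let $\operatorname{dist}(\mu,\nu)$ be the supremum of $|\mu(D)-\nu(D)|$ over convex Borel sets $D$. Invertible affine maps preserve this distance.

**Theorem 2 (Central limit theorem and converse).**

(i) *Suppose $\kappa_n\to0$. There are matrices $Q_n(g)\in\mathbb O(p,q)$ such that the empirical distribution $\mu_k(g)$ of the rows $n^{1/2}\{\hat X(g)Q_n(g)-X(g)\}_i$, $i\in V_k$, satisfies*
$$\sup_{g\in\mathcal G_n}\max_k\ \operatorname{dist}\big(\mu_k(g),\mathcal N(0,\Sigma_k(g))\big)\to0\quad\text{in probability}.$$

(ii) *Suppose $\kappa_n\not\to0$. There are a constant $\delta>0$, a community $k$ and choices $\hat g$ with the following property. With high probability along a subsequence, the empirical distribution of the rows $\hat X(\hat g)_i$, $i\in V_k$, is at distance at least $\delta$ from every Gaussian distribution.*

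Thus $\kappa_n\to0$ is necessary and sufficient. When it fails, no realignment, bias correction or change of covariance restores the Gaussian limit.

Part (i) also gives the usual statement about a single node, provided $\hat g$ is unchanged by relabelling the nodes. The aligned rows constructed in the Appendix are then exchangeable within each community. Taking expectations shows that, for $i\in V_k$,
$$\Sigma_k(\hat g)^{-1/2}\,n^{1/2}\{\hat X(\hat g)Q_n(\hat g)-X(\hat g)\}_i^\top\to\mathcal N(0,I)\quad\text{in distribution}.$$

### 4.2 Graphs with no structure

When $\kappa_n$ diverges, the failure is complete.

**Theorem 3 (Any point cloud from noise).** *Let $K=1$, so that the weights are independent and identically distributed, and suppose $\kappa_n\to\infty$. Fix $d$. Let $Y\in\mathbb R^{n\times d}$ be any deterministic point cloud with $\|Y\|_{2\to\infty}\le1$, zero column sums and $\lambda_{\min}(Y^\top Y)\gtrsim n$.*

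*There is a choice $\hat g$ with the following property. Subtract the average transformed weight from $\hat g$, and let $\hat X$ be the $d$-dimensional embedding of the resulting matrix. Then*
$$\inf_{c>0,\ Q\in\mathbb O(d)}\ \frac1n\|c\hat XQ-Y\|_F^2=O_P(\kappa_n^{-2}).$$
*Moreover, the eigenvalues of that matrix, ordered by modulus, satisfy $|\lambda_{d+1}/\lambda_d|=O_P(\kappa_n^{-1})$.*

For example, take a network of independent uniform p-values and any $s<1/4$. Some $s$-Hölder transformation, as uniformly close to the identity as we please, reveals any balanced partition named in advance. Another reveals a ring. Both come with a clear gap in the scree plot.

## 5 Choosing the edge weight representation

### 5.1 Observed Chernoff information

Let $K\ge2$, and let $\delta_{k\ell}$ be the difference of rows $k$ and $\ell$ of $X_B$. The size-adjusted Chernoff information of Gallagher et al. (2019) is
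$$C(g)=\min_{k\ne\ell}\sup_{0<t<1}\frac{t(1-t)}2\,\delta_{k\ell}^\top\{(1-t)\Sigma_k+t\Sigma_\ell\}^{-1}\delta_{k\ell}.$$
We have $\delta^\top\Sigma^{-1}\delta=\sup_v(v^\top\delta)^2/v^\top\Sigma v$, and $\inf_t\{a^2/t+b^2/(1-t)\}=(a+b)^2$ for $a,b>0$. Hence
$$C(g)=\min_{k\ne\ell}\sup_{v\ne0}\frac{(v^\top\delta_{k\ell})^2}{2\{(v^\top\Sigma_kv)^{1/2}+(v^\top\Sigma_\ell v)^{1/2}\}^2}.\tag{1}$$

**Definition 4 (Observed Chernoff information).** Let $\hat m_k(v)$ be the median of the numbers $\{\hat X(g)v\}_i$, $i\in V_k$. Let $\hat s_k(v)$ be their interquartile range divided by that of $\mathcal N(0,1)$. With the convention $0/0=0$, put
$$\hat C(g)=\min_{k\ne\ell}\sup_{v\ne0}\frac{\{\hat m_k(v)-\hat m_\ell(v)\}^2}{2n\{\hat s_k(v)+\hat s_\ell(v)\}^2}.$$
Define $\tilde C(g)$ in the same way with means and standard deviations.

By (1), $\tilde C$ is the size-adjusted Chernoff information of Gaussians fitted to the communities by their sample moments, and $\hat C$ is a robust version of it. Neither depends on the alignment of the embedding.

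### 5.2 Validity and overfitting

**Theorem 4 (Selection by Chernoff information).**

(i) *If $\kappa_n\to0$, then $\sup_{g\in\mathcal G_n}|\hat C(g)-C(g)|\to0$ in probability. If in addition $R_n=O(n^{-1/2})$, the same holds for $\tilde C$.*

(ii) *Suppose $\mathcal G_n$ is convex and $n^{1/2}\min_{k,\ell}R^{k\ell}_{n^2}\to\infty$. For every deterministic $g_0\in\mathcal G_n$, there is a choice $\hat g$ with $|\hat g-g_0|\le o_P(1)\,G$ such that*
$$C(\hat g)=C(g_0)+o_P(1),\qquad\text{while}\qquad \hat C(\hat g),\ \tilde C(\hat g)\to\infty\ \text{ in probability}.$$

Under (i), any choice that maximizes $\hat C$ to within $o_P(1)$ attains $\sup_gC(g)-o_P(1)$. Under (ii), even the worst transformation in the class is asymptotically indistinguishable from one that appears to separate the communities arbitrarily well.

## 6 Conclusion

Under the weighted stochastic block model, the limit theory of spectral embedding extends to data-dependent transformations, and Theorems 1 and 2 show exactly how far. The searches used in practice, over powers, thresholds or bounded monotone maps, are well inside the valid range as long as the transformed model stays non-degenerate.

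We have treated block models with fixed edge distributions and full-rank means. Sparse and degree-corrected models are not covered. When $\kappa_n\asymp1$ we have shown that Gaussianity fails, but we have not described which shapes can be produced.

# Appendix

## A Proofs for the embedding

Let $\Theta\in\{0,1\}^{n\times K}$ be the membership matrix, and put $N=\Theta^\top\Theta$ and $U=\Theta N^{-1/2}$. Define the noise matrix and its scaled row sums by
$$E(g)=g(A)-\Theta B(g)\Theta^\top,\qquad S(g)=n^{1/2}E(g)\Theta N^{-1}.$$
Both are linear in $g$, and the diagonal of $E(g)$ is bounded. We write $e=\{i,j\}$ for a pair of distinct nodes and $G_e=G(A_e)$. For an array $(x_e)$ on a set $\mathcal T$ of pairs, $[x_e]$ denotes the symmetric matrix with these entries on $\mathcal T$ and zeros elsewhere.

A *maximizer* of a sum over $\mathcal G_n$ means the first member of the countable subclass that comes within $1$ of the supremum. It does not depend on the order of the sample.

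We use the following standard facts.

**(F1) Symmetrization and contraction** (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.4). The expected norm of a sum of independent terms, after centring, is at most twice that of the sum with independent uniform signs. The expected norm of a signed sum does not increase when its terms are multiplied by numbers in $[-1,1]$. For independent $\xi_t,\xi_t'\sim H_{k\ell}$,
$$mR_m^{k\ell}-O(\sqrt m)\le\mathbb E\sup_g\Big|\sum_{t\le m}\{g(\xi_t)-g(\xi'_t)\}\Big|\le2\,\mathbb E\sup_g\Big|\sum_{t\le m}\{g(\xi_t)-B_{k\ell}(g)\}\Big|\le4mR^{k\ell}_m.$$
By the Efron–Stein inequality these suprema, with or without absolute values, have variance $O(m)$. Also, $R_m^{k\ell}$ is non-increasing in $m$, while $mR_m^{k\ell}$ is non-decreasing with bounded increments. In particular,
$$\mathbb E\sup_g\Big|\sum_e\varepsilon_eg(A_e)\Big|\lesssim n^{3/2}\kappa_n.$$

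**(F2)** (Latała, 2005.) If the $x_e$ are independent and centred with bounded fourth moments, then $\mathbb E\|[x_e]\|\lesssim\sqrt n$.

**(F3)** (Maurer, 2016, combined with symmetrization.) Let $x_1(g),\dots,x_m(g)$ be independent $\mathbb R^K$-valued processes, and let $\phi$ be 1-Lipschitz with $|\phi|\le1$. Then
$$\mathbb E\sup_g\Big|\sum_i\{\phi(x_i(g))-\mathbb E\phi(x_i(g))\}\Big|\lesssim\sqrt m+\sum_{\ell=1}^K\mathbb E\sup_g\Big|\sum_i\varepsilon_ix_{i\ell}(g)\Big|.$$

**(F4)** (Bousquet, 2002.) Let $F=\sup_f|\sum_{t\le m}f(\xi_t)|$, where the $\xi_t$ are independent and identically distributed and each $f$ is centred, with $|f|\le b$ and variance at most $v$. Then
$$\mathbb P(F\ge2\,\mathbb EF+\sqrt{2mvx}+2bx)\le e^{-x}.$$

**(F5)** (Ranga Rao, 1962.) Weak convergence to an absolutely continuous distribution is uniform over convex Borel sets.

Our first proposition is a deterministic form of the usual first-order eigenvector expansion (Cape, Tang and Priebe, 2019; Abbe et al., 2020). It uses no independence, so it can be applied to a choice $\hat g$.

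**Proposition 1.** *There is $c>0$ such that the following holds for large $n$, whenever $g\in\mathcal G_n$ and $\|E(g)\|\le cn$. Dropping the argument $g$, there are an invertible matrix $T$ and a matrix $Q\in\mathbb O(p,q)$ with*

(i) $\hat XT=\Theta B+n^{-1/2}(S+\Delta)$, *where* $\|\Delta\|_F\lesssim\|E\|^2/n$;

(ii) $\|n^{1/2}(\hat XQ-X)-SL\|_F\lesssim\|E\|^2/n+\|U^\top EU\|$;

(iii) $\|\hat XQ-X\|_{2\to\infty}\lesssim n^{-1/2}\|S\|_{2\to\infty}\,(1+n^{-1/2}\|E\|_{2\to\infty})$.

*Proof.* The $K$ non-zero eigenvalues of $\Theta B\Theta^\top$ have modulus of order $n$ and signature $(p,q)$. By Weyl's inequality, the same is true of $\hat\Lambda$ if $c$ is small.

Put $W=U^\top\hat U$ and $\hat U_\perp=\hat U-UW$. The eigenvector equation reads
$$\hat U\hat\Lambda=g(A)UW+E\hat U_\perp.\tag{2}$$
Projecting away from $U$ gives $\hat U_\perp\hat\Lambda=(I-UU^\top)E(UW+\hat U_\perp)$. Hence $\|\hat U_\perp\|\lesssim\|EU\|/n$. Since $W^\top W=I-\hat U_\perp^\top\hat U_\perp$, we obtain
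$$\|W^{-1}\|\le2,\qquad\|W^{-\top}-W\|\lesssim\|EU\|^2/n^2.$$

Set $T=I_{p,q}|\hat\Lambda|^{1/2}W^{-1}N^{-1/2}$. Multiplying (2) on the right by $W^{-1}N^{-1/2}$ gives (i), with $\Delta=n^{1/2}E\hat U_\perp W^{-1}N^{-1/2}$. This formula also gives
$$\|\Delta\|_{2\to\infty}\lesssim\|E\|_{2\to\infty}\|EU\|/n.$$

Multiplying (2) on the left by $U^\top$ gives
$$W\hat\Lambda W^{-1}=N^{1/2}BN^{1/2}+U^\top EU+O(\|EU\|^2/n).$$
As $T^\top I_{p,q}T=N^{-1/2}W^{-\top}\hat\Lambda W^{-1}N^{-1/2}$, it follows that
$$\|T^\top I_{p,q}T-B\|\lesssim\beta:=\|U^\top EU\|/n+\|EU\|^2/n^2.$$

The matrices $L$ and $L^{-1}$ are bounded, and $L^\top BL=I_{p,q}$ and $\Theta BL=X$. So $D=I_{p,q}(TL)^\top I_{p,q}TL$ equals $I+O(\beta)$, and $D^{-1/2}$ can be defined by the binomial series. The identity $D^\top I_{p,q}=I_{p,q}D$ passes to $D^{-1/2}$. Therefore $Q=TLD^{-1/2}$ satisfies $Q^\top I_{p,q}Q=I_{p,q}$, and
$$\hat XQ-X=X(D^{-1/2}-I)+n^{-1/2}(S+\Delta)LD^{-1/2}.$$
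Part (ii) follows because $\|X\|_F\lesssim\sqrt n$ and $\|S\|_F\lesssim n$. Part (iii) follows because $\beta\lesssim\|EU\|/n$ and $\|EU\|\le\sqrt n\,\|S\|_{2\to\infty}$. ∎

For the remainders to vanish in mean square we need $\|E\|=o(n^{3/4})$. The next result provides this uniformly in $g$ when $\kappa_n\to0$.

**Proposition 2.**

(i) *Let $\mathcal W$ be a deterministic family of at most $9^n$ arrays with $|w_e|\le\tau$. Then*
$$\mathbb E\max_{w\in\mathcal W}\sup_g\Big|\sum_ew_eE_e(g)\Big|\lesssim\tau n^{3/2}\kappa_n+\sqrt n\ \mathbb E\max_{w\in\mathcal W}\Big(\sum_ew_e^2G_e^2\Big)^{1/2}.$$

(ii) $\mathbb E\sup_g\|E(g)\|\lesssim n^{3/4}\{\kappa_n^{1/2}+o(1)\}$ *and* $\mathbb E\sup_g\|U^\top E(g)U\|\lesssim\sqrt n\,\kappa_n+1$.

*Proof.* (i) By (F1), we may replace $E_e(g)$ by $\varepsilon_eg(A_e)$. Condition on $A$. For each $w$, the supremum over $g$ has conditional mean at most $\tau\,\mathbb E_\varepsilon\sup_g|\sum_e\varepsilon_eg(A_e)|$. It changes by at most $2|w_e|G_e$ when $\varepsilon_e$ is flipped. The bounded differences inequality and the sub-Gaussian maximal inequality over $\mathcal W$ give the claim, after averaging over $A$.

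(ii) The second bound is (F1) applied to each block. For the first, we use the division into light and heavy pairs of Friedman, Kahn and Szemerédi (1989).

Take a $1/4$-net of the unit sphere with at most $9^n$ points, so that $\|E\|\le2\max_u|u^\top Eu|$ over the net. The diagonal contributes $O(1)$. Put $w_{ij}=u_iu_j$, so that $\sum_ew_e^2\le1$. By the eighth moment condition,
$$\gamma_n:=\mathbb E\max_eG_e=o(n^{1/4}).$$

By (i), the pairs with $|w_e|\le\tau$ contribute $O(\tau n^{3/2}\kappa_n+\sqrt n\gamma_n)$ in expectation.

Over the remaining pairs we have $\sum|w_e|\le1/\tau$. Since $|E_e(g)|\le G_e+\mathbb EG_e$, their contribution is at most
$$O(1/\tau)+\sum_{e:\,|w_e|>\tau}|w_e|(G_e-\mathbb EG_e).$$
By symmetrization and the sub-Gaussian maximal inequality, the expected maximum of the last sum over the net is $O(\sqrt n\gamma_n)$. Now take $\tau=n^{-3/4}\kappa_n^{-1/2}$. ∎

The lower bounds use choices that depend strongly on the weights but treat them symmetrically. Such choices leave the noise small in spectral norm.

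**Proposition 3.** *Let $(x_e)_{e\in\mathcal T}$ be exchangeable, with average $\bar x$ and $|\mathcal T|\ge2$. Suppose $|x_e|\le F_e$, where the $F_e$ are independent with bounded fourth moments. For any signs $(\eta_e)$ independent of $(x,F)$,*
$$\mathbb E\|[\eta_e(x_e-\bar x)]\|\lesssim\sqrt n.$$

*Proof.* Condition on $\eta$. Let $\iota$ be an independent, uniformly random involution of $\mathcal T$ with at most one fixed point. Then $\mathbb E_\iota(x_e-x_{\iota e})=\theta(x_e-\bar x)$, where $\theta$ is $1$ or $|\mathcal T|/(|\mathcal T|-1)$ according to parity. By Jensen's inequality, it suffices to bound $\mathbb E\|[\eta_e(x_e-x_{\iota e})]\|$ for fixed $\iota$.

Split the non-fixed points into $\mathcal T_1$ and $\iota\mathcal T_1$. Swapping $x_e$ with $x_{\iota e}$, independently with probability $1/2$ for each $e\in\mathcal T_1$, preserves the law of $x$. So the restriction of our matrix to $\mathcal T_1$ has the law of $[\varepsilon_e(x_e-x_{\iota e})]_{e\in\mathcal T_1}$. By contraction, its expected norm is at most that of $[\varepsilon_e(F_e+F_{\iota e})]_{e\in\mathcal T_1}$. This is $O(\sqrt n)$ by (F2). The same argument applies to $\iota\mathcal T_1$. ∎

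The main construction shows that any class can write any bounded pattern into the graph, with amplitude of the order of its complexity.

**Proposition 4.** *Let $\mathcal T$ be a deterministic set of $M\ge2$ pairs joining $V_k$ to $V_\ell$. Let $w_e\in[-1,1]$, $e\in\mathcal T$, be functions of the weights outside $\mathcal T$. There are a choice $h$ and random scalars $a=O_P(R_M^{k\ell})$ and $b=O_P(1)$ such that*
$$\|E(h)-[a+bw_e]\|=O_P(\sqrt n),\qquad b\ge\tfrac14R_M^{k\ell}-O_P(M^{-1/2}).$$

*Proof.* For $e\in\mathcal T$, independently draw $A'_e\sim H_{k\ell}$ and a sign $\eta_e$ with mean $w_e$. Put
$$(\xi_e,\xi'_e)=\begin{cases}(A_e,A_e')&\text{if }\eta_e=1,\\(A'_e,A_e)&\text{if }\eta_e=-1.\end{cases}$$
Given $\eta$ and the weights outside $\mathcal T$, these are $2M$ independent draws from $H_{k\ell}$. Hence $(\xi,\xi')$ is independent of $\eta$ and of those weights.

Let $h$ be a maximizer of $\sum_e\{g(\xi_e)-g(\xi'_e)\}$, and define
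$$x_e=\tfrac12\{h(\xi_e)+h(\xi_e')\}-B_{k\ell}(h),\qquad y_e=\tfrac12\{h(\xi_e)-h(\xi'_e)\},\qquad a=\bar x,\quad b=\bar y.$$
Both arrays are exchangeable. The envelope gives $b=O_P(1)$, and (F1) gives $\mathbb E|a|\le2R_M^{k\ell}$.

On $\mathcal T$ we have $E_e(h)=x_e+\eta_ey_e$, so
$$E_e(h)-a-bw_e=(x_e-\bar x)+\eta_e(y_e-\bar y)+b(\eta_e-w_e).$$
The first two terms give matrices of norm $O_P(\sqrt n)$ by Proposition 3. The third does so by (F2), conditionally on $w$. Outside $\mathcal T$ the weights are independent of $h$, so (F2) applies there conditionally on $h$.

It remains to bound $b$ from below. Let $F$ be the supremum that defines $h$, and let $F'$ be the same supremum with $\xi$ and $\xi'$ interchanged. They have the same law. The supremum of the absolute value is at most $F+F'$ plus the absolute value at one fixed $g$. So (F1) gives $2\,\mathbb EF\ge MR_M^{k\ell}-O(\sqrt M)$. Finally, $F$ has variance $O(M)$ and $b\ge(F-1)/(2M)$. ∎

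### A.1 Proof of Theorem 1

By the eighth moment condition, with high probability
$$\max_eG_e\le n^{1/4},\qquad\max_i\sum_{j\ne i}G_{ij}^2\lesssim n.\tag{3}$$
For the second bound, Markov's inequality with fourth moments gives failure probability $O(n^{-2})$ for each row.

*Upper bound.* Since $R_{n^2}\le R_n\to0$, Proposition 2 gives $\sup_g\|E(g)\|=o_P(n)$. By (3), $\sup_g\|E(g)\|_{2\to\infty}\lesssim\sqrt n$.

Replace each $g$ by $g\,\mathbb I(G\le n^{1/4})$. On the event (3) this leaves $g(A)$ unchanged. It changes the means by $O(n^{-7/4})$, and by contraction it does not increase the complexity. Apply (F4) with $x=2\log n$ to each row sum over each community. A union bound gives, with high probability,
$$\sup_g\|S(g)\|_{2\to\infty}\lesssim\sqrt nR_n+\sqrt{\log n}.$$
Proposition 1(iii) completes the upper bound.

*Lower bound.* Suppose (3) holds and $\hat XQ=X+\mathcal E$, where $\epsilon=\|\mathcal E\|_{2\to\infty}$ is below a small constant. All singular values of $X+\mathcal E$ are then of order $\sqrt n$. Its columns span an invariant subspace of $g(A)$, so
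$$g(A)(X+\mathcal E)=(X+\mathcal E)\Omega\quad\text{for some }\Omega\text{ with }\|\Omega\|\lesssim\|g(A)\|\lesssim n.$$
The absolute row sums of $g(A)$ are $O(n)$. Hence each row of $g(A)X-X\Omega=\mathcal E\Omega-g(A)\mathcal E$ has norm $O(n\epsilon)$.

Now $g(A)X=(\Theta B+n^{-1/2}S)NX_B$, and the rows of $X\Omega$ are constant on communities. Thus
$$|S_{i\ell}(g)-S_{i'\ell}(g)|\lesssim\sqrt n\,\epsilon\qquad\text{for }i,i'\text{ in the same community}.\tag{4}$$
We make the left side large in two ways.

First, take $(k,\ell)$ with $R_n^{k\ell}=R_n$, and distinct $i,i'\in V_k$. Let $\hat g$ be a maximizer of $|\sum_{j\in V_\ell\setminus\{i,i'\}}E_{ij}(g)|$. By (F1), $|S_{i\ell}(\hat g)|\ge c\sqrt nR_n-O_P(1)$ for some $c>0$. Row $i'$ of $A$ is independent of $\hat g$, so $S_{i'\ell}(\hat g)=O_P(1)$.

Second, fix any $g\in\mathcal G_n$ and a set $I$ of $\lceil n^{1/4}\rceil$ nodes of $V_1$. Remove the entries within $I$ from the sums $S_{i1}(g)$, $i\in I$. On (3) this changes each sum by $O(1)$, and the reduced sums are independent. For small $c>0$, the Berry–Esseen theorem shows that each exceeds $c\sqrt{\log n}$ with probability at least $n^{-1/8}$, and is negative with probability at least $1/3$. With high probability, both outcomes occur in $I$.

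So, with high probability, the left side of (4) is $\gtrsim\sqrt nR_n+\sqrt{\log n}$ for some $g$, $\ell$, $i$ and $i'$. Since the claimed rate tends to zero, restricting to small $\epsilon$ loses nothing. ∎

### A.2 Proof of Theorem 2

For an integer $r$, split each community into $r$ parts whose sizes differ by at most one. Let $I_a$ be the union of the $a$th parts. Call an entry $(i,j)$ *inner* if $i$ and $j$ lie in the same $I_a$, and *outer* otherwise. Write $S=S^{\rm in}+S^{\rm out}$ accordingly. For each $a$, the processes $S_i^{\rm out}(\cdot)$, $i\in I_a$, are centred and independent.

*Part (i).* Fix $r$ and a 1-Lipschitz function $\phi$ with $|\phi|\le1$.

We have $\sum_i|S^{\rm in}_{i\ell}|=\max_{u\in\{\pm1\}^n}\sum_iu_iS^{\rm in}_{i\ell}$. Apart from the diagonal, this is $\sqrt n/n_\ell$ times a maximum of $2^n$ sums $\sum_ew_eE_e$. Each array $w$ is bounded by $2$ and supported on the $O(n^2/r)$ inner pairs. Proposition 2(i) gives
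$$\mathbb E\sup_g\frac1n\sum_i\|S_i^{\rm in}(g)\|\lesssim\kappa_n+r^{-1/2}+n^{-1/2}.$$

Next apply (F3) to the rows in $I_a\cap V_k$. Each pair occurs at most once in $\sum_i\varepsilon_iS^{\rm out}_{i\ell}(g)$, with coefficient $O(n^{-1/2})$. By (F1), the expected supremum of its absolute value is $O(n\kappa_n)$. Summing over $a$ gives
$$\mathbb E\sup_g\Big|\frac1{n_k}\sum_{i\in V_k}\{\phi(S_i^{\rm out}(g))-\mathbb E\phi(S^{\rm out}_i(g))\}\Big|\lesssim r(\kappa_n+n^{-1/2}).$$

By Lyapunov's theorem, $\mathbb E\phi(S_i^{\rm out}(g))$ is within $o(1)$ of the integral of $\phi$ under $\mathcal N(0,(1-1/r)\Gamma_k(g))$, uniformly in $g$ and $i\in V_k$. Letting $n\to\infty$ and then $r\to\infty$, we obtain
$$\sup_g\Big|\frac1{n_k}\sum_{i\in V_k}\phi(S_i(g))-\int\phi\,d\mathcal N(0,\Gamma_k(g))\Big|\to0\quad\text{in probability}.\tag{5}$$

Take $Q_n(g)$ from Proposition 1. Propositions 1(ii) and 2(ii) give
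$$\sup_g\ n^{-1/2}\big\|n^{1/2}\{\hat X(g)Q_n(g)-X(g)\}L^{-1}-S(g)\big\|_F\to0\quad\text{in probability}.\tag{6}$$
So (5) remains true with $S(g)$ replaced by $n^{1/2}(\hat XQ_n-X)L^{-1}$.

To pass to convex sets, take a countable convergence-determining family of functions $\phi$. Every subsequence has a further subsequence along which this convergence holds almost surely for the whole family. The matrices $\Gamma_k(g)$ lie in a compact set of positive definite matrices. For any $g_n\in\mathcal G_n$ with $\Gamma_k(g_n)\to\Gamma$, both the empirical distribution and $\mathcal N(0,\Gamma_k(g_n))$ then converge weakly to $\mathcal N(0,\Gamma)$. By (F5) their distance tends to zero, and by compactness so does its supremum over $g$. Multiplying the rows by $L$ preserves the distance, which proves (i).

*Part (ii).* We shift half of one community relative to the other half. Pass to a subsequence on which $\sqrt nR^{k\ell}_{n^2}$ is bounded away from zero for some fixed $(k,\ell)$. Constants may now depend on this lower bound.

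Split $V_k$ into halves $V^+$ and $V^-$. Let $\mathcal T$ consist of the pairs between $V^+$ and $V_\ell$ if $\ell\ne k$, and of the pairs within $V^+$ if $\ell=k$. Each node of $V^+$ lies in the same number $t\asymp n$ of these pairs, and no node of $V^-$ lies in any.

By (F1), $|\mathcal T|R^{k\ell}_{|\mathcal T|}\gtrsim n^{3/2}$. Since $mR_m^{k\ell}$ has bounded increments, there is $M\le|\mathcal T|$ with $MR_M^{k\ell}\asymp n^{3/2}$. Draw a uniformly random subset $\mathcal T_0\subseteq\mathcal T$ of size $M$. Let $\hat g$ be a maximizer of $|\sum_{e\in\mathcal T_0}E_e(g)|$.

Put $x_e=E_e(\hat g)$ for $e\in\mathcal T$. The joint law of $\hat g$ and $(x_e)$ is invariant under permutations of $\mathcal T$. By (F1), the sum of the $x_e$ over $\mathcal T_0$ has modulus of order $n^{3/2}$ with high probability. The sum over $\mathcal T\setminus\mathcal T_0$ is $O_P(n)$, because given $\mathcal T_0$ those weights are independent of $\hat g$. Thus
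$$|\bar x|\asymp n^{-1/2}\quad\text{with high probability}.$$

Proposition 3 on $\mathcal T$ and (F2) off $\mathcal T$ now give $\|E(\hat g)\|=O_P(\sqrt n)$. By Proposition 1(i), an invertible affine map takes the embedded points of $V_k$ to the rows of $S(\hat g)+\Delta$, with $\|\Delta\|_F=O_P(1)$. It is therefore enough to study $S(\hat g)$.

Condition on $\hat g$ and on the multiset $\{x_e\}$. With high probability this multiset has bounded empirical fourth moment and largest modulus $O(n^{1/4})$. Its arrangement on $\mathcal T$ is uniform. The entries off $\mathcal T$ and off the diagonal are centred, independent, and independent of the arrangement.

Two rows in $V^+$ involve at most $2t$ draws without replacement from the multiset. These can be coupled with draws with replacement so that they differ in $O(t^2/|\mathcal T|)=O(1)$ places on average. The one entry shared by the two rows can be resampled in one of them. These changes alter the two rows of $S(\hat g)$ by $o_P(1)$.

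By Lyapunov's theorem, any two rows in $V^+$ are therefore asymptotically independent, with approximating law $\mathcal N(\nu\mathbf e_\ell,\Gamma')$. Here $\mathbf e_\ell$ is the $\ell$th basis vector, $\Gamma'$ is a bounded matrix determined by the conditioning, and
$$\nu=\sqrt n\,t\bar x/n_\ell,\qquad|\nu|\asymp1.$$
Likewise, any two rows in $V^-$ are asymptotically independent, with approximating law $\mathcal N(0,\Gamma_k(\hat g))$.

Apply Chebyshev's inequality to averages of bounded Lipschitz functions over $V^+$ and $V^-$. It shows that the empirical distribution of the rows of $S(\hat g)+\Delta$ in $V_k$ is within $o_P(1)$, in the Lévy metric, of
$$\tfrac12\mathcal N(0,\Gamma_k(\hat g))+\tfrac12\mathcal N(\nu\mathbf e_\ell,\Gamma').$$
No such mixture with $\nu\ne0$ is Gaussian, because distinct Gaussian characteristic functions are linearly independent. With high probability the mixture lies in a fixed compact family of such mixtures. The Gaussian distributions, including degenerate ones, form a closed set. The two sets are therefore a positive Lévy distance apart. Since the Lévy metric is at most $\operatorname{dist}$, this proves (ii). ∎

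### A.3 Proof of Theorem 3

Apply Proposition 4 to all pairs, with $w_{ij}=(YY^\top)_{ij}$, and take $\hat g=h$. With high probability $b\ge\kappa_n/(5\sqrt n)$. The diagonal terms are $O_P(1)$, so in spectral norm
$$\hat g(A)=\{B(\hat g)+a\}\mathbf 1\mathbf 1^\top+bYY^\top+O_P(\sqrt n).$$
As $Y^\top\mathbf 1=0$, the average transformed weight is $B(\hat g)+a+O_P(n^{-1/2})$. The centred matrix is therefore $bYY^\top+O_P(\sqrt n)$.

By Weyl's inequality, it has $d$ positive eigenvalues $\gtrsim bn\gtrsim\kappa_n\sqrt n$, and all its other eigenvalues are $O_P(\sqrt n)$. This proves the eigenvalue statement. It also gives $\|\hat X\hat X^\top-bYY^\top\|_F=O_P(\sqrt n)$, since the difference has rank at most $2d$.

Lemma 5.4 of Tu et al. (2016) states that, for any $Y'\in\mathbb R^{n\times d}$,
$$\min_{Q\in\mathbb O(d)}\|Y'Q-Y\|_F^2\le\frac{\|Y'Y'^\top-YY^\top\|_F^2}{2(\sqrt2-1)\lambda_{\min}(Y^\top Y)}.$$
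With $Y'=b^{-1/2}\hat X$, the right side is $O_P(b^{-2})=O_P(n\kappa_n^{-2})$. ∎

## B Proofs for observed Chernoff information

### B.1 Proof of Theorem 4(i)

We may compute $\hat C(g)$ from $\hat X(g)Q_n(g)$ and restrict to unit vectors $v$. The variances $v^\top\Sigma_k(g)v$ are bounded above and away from zero. Theorem 2(i), applied to half-spaces, gives uniformly in $g$ and $v$
$$\hat m_k(v)=(X_Bv)_k+o_P(n^{-1/2}),\qquad\sqrt n\,\hat s_k(v)=\{v^\top\Sigma_k(g)v\}^{1/2}+o_P(1).$$
Comparing with (1) proves the first claim.

Suppose also that $R_n=O(n^{-1/2})$. The $L^4$ norm of the supremum of a normalized empirical process is bounded by a constant times the sum of its $L^1$ norm and the $L^4$ norm of the envelope (van der Vaart and Wellner, 1996, Theorem 2.14.5). Hence $\mathbb E\sup_g\|S_i(g)\|^4\lesssim1$, and
$$\sup_g\frac1n\sum_i\|S_i(g)\|^4=O_P(1).$$
By truncation, (5) extends to polynomials of degree at most two. By (6), the mean and covariance of $\mu_k(g)$ then approach $0$ and $\Sigma_k(g)$ uniformly in $g$. This proves the claim for $\tilde C$. ∎

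### B.2 Proof of Theorem 4(ii)

We use the inner pairs of Section A.2 to cancel the fluctuations that $g_0$ has on the outer pairs. Let $\underline\kappa_n=\sqrt n\min_{k,\ell}R_{n^2}^{k\ell}$. Choose $r=r_n\to\infty$ with $r\le\log n$ and $r^2=o(\underline\kappa_n)$.

*The pattern.* Clip each $S^{\rm out}_{i\ell}(g_0)$ to $[-r,r]$. Then subtract the average of the clipped values over the part $I_a\cap V_k$ containing $i$, and call the result $u_{i\ell}$. These numbers depend only on outer weights, satisfy $|u_{i\ell}|\le2r$, and sum to zero over each part.

The inner contribution to $S_{i\ell}(g_0)$ has second moment $O(1/r)$. The clipping error has second moment $O(r^{-2})$, because fourth moments are bounded. The average of $S^{\rm out}_{i\ell}(g_0)$ over a part has second moment $O(r/n)$. Therefore
$$\|S(g_0)-u\|_F=o_P(\sqrt n).\tag{7}$$

*The choice.* For each $k\le\ell$, apply Proposition 4 to the $M\asymp n^2/r$ inner pairs joining $V_k$ to $V_\ell$, with
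$$w_{ij}=-\frac{u_{i\ell}+u_{jk}}{4r},\qquad i\in V_k,\ j\in V_\ell.$$
Call the outputs $h_{k\ell}$, $a_{k\ell}$ and $b_{k\ell}$. Since $R_M^{k\ell}\ge\underline\kappa_n/\sqrt n\gg M^{-1/2}$, we have $b_{k\ell}\ge R_M^{k\ell}/5$ with high probability. It follows that $a_{k\ell}/b_{k\ell}=O_P(1)$. Put
$$\lambda_{k\ell}=\frac{4r^2}{\sqrt n\,b_{k\ell}},\qquad\lambda=\sum_{k\le\ell}\lambda_{k\ell},\qquad\hat g=(1-\lambda)g_0+\sum_{k\le\ell}\lambda_{k\ell}h_{k\ell}.$$
With high probability the $\lambda_{k\ell}$ are positive and $\lambda\lesssim r^2/\underline\kappa_n\to0$, so $\hat g\in\mathcal G_n$ by convexity. Otherwise set $\hat g=g_0$.

We have $|\hat g-g_0|\le o_P(1)G$, so the block means and variances change by $o_P(1)$. Substituting $v\mapsto L^{-1}v$ in (1) expresses $C(g)$ as a continuous function of $B(g)$ and the $\Gamma_k(g)$, which range over a compact set. Hence $C(\hat g)=C(g_0)+o_P(1)$.

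*The embedding.* By linearity and Proposition 4,
$$E(\hat g)=(1-\lambda)E(g_0)+\Psi+o_P(\sqrt n)$$
in spectral norm. The matrix $\Psi$ is supported on the inner pairs, where
$$\Psi_{ij}=rn^{-1/2}(\zeta_{k\ell}-u_{i\ell}-u_{jk}),\qquad\zeta_{k\ell}=\zeta_{\ell k}=4ra_{k\ell}/b_{k\ell}=O_P(r).$$
Its absolute row sums are $O_P(r\sqrt n)$, uniformly over rows. Also $\|E(g_0)\|=O_P(\sqrt n)$ by (F2). So $\|E(\hat g)\|=O_P(\sqrt n\log n)$.

A node $i\in V_k$ has $n_\ell/r+O(1)$ inner neighbours in $V_\ell$, and the $u_{jk}$ sum to zero over each part. Hence, uniformly in $i$,
$$\frac{\sqrt n}{n_\ell}\sum_{j\in V_\ell}\Psi_{ij}=\zeta_{k\ell}-u_{i\ell}+O_P(r^2/n).$$
Together with (7), this gives $\|S(\hat g)-\Theta\zeta\|_F=o_P(\sqrt n)$. Proposition 1(i) then yields
$$\big\|\hat X(\hat g)T-\Theta\{B(\hat g)+n^{-1/2}\zeta\}\big\|_F=o_P(1).$$

In the coordinates given by $T$, each community thus lies within root mean square distance $o_P(n^{-1/2})$ of a single point. By Assumption 1(ii), these points are at least $c_0$ apart with high probability. Project onto the line joining any two of them. The two means remain a constant distance apart, and the standard deviations are $o_P(n^{-1/2})$. By Chebyshev's inequality, the same holds for the medians and interquartile ranges. So $\hat C(\hat g)$ and $\tilde C(\hat g)$ diverge. ∎

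## C Complexities of the examples

For $\mathcal G_n=g_0+\theta\mathcal F_n$, the complexity is $\theta$ times that of $\mathcal F_n$, up to an error $O(m^{-1/2})$. It is also $\gtrsim m^{-1/2}$, by considering a single function. In the p-value model, every $H_{k\ell}$ dominates a positive multiple of Lebesgue measure on $[0,1]$. The lower bounds below therefore hold in every block.

*Monotone functions.* Each is a bounded constant plus a mixture, of bounded total mass, of signed indicators of half-lines. After sorting the sample, the maximal inequality for a simple random walk gives $R_m\lesssim m^{-1/2}$.

*Step functions.* Let $m_b$ be the number of sample points in bin $b$. By Khintchine's inequality, the complexity is of order $m^{-1}\sum_b\mathbb E\sqrt{m_b}$. This is at most $\min(1,\sqrt{J/m})$. Each bin has probability $\gtrsim1/J$, so $\mathbb E\sqrt{m_b}\gtrsim\min(m/J,\sqrt{m/J})$, which gives the matching lower bound.

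*Hölder balls.* The metric entropy in the supremum norm is $O(\epsilon^{-1/s})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). For $s<1/2$, chaining down to scale $m^{-s}$ gives
$$R_m\lesssim m^{-s}+m^{-1/2}\int_{m^{-s}}^1\epsilon^{-1/(2s)}\,d\epsilon\lesssim m^{-s}.$$
For the lower bound, divide $[0,1]$ into $m$ equal intervals. On each, place a trapezoidal bump that vanishes at the ends and equals $cm^{-s}$ on the middle third. For small $c$, every signed sum of these bumps lies in the ball. Each middle third contains a sample point with probability bounded below. Optimizing the sign of each bump gives $R_m\gtrsim m^{-s}$.

*Powers.* For $x>0$, we have $x^\gamma=1+\int_0^\gamma x^t\log x\,dt$. The supremum over $\gamma$ of the signed sum is therefore at most one absolute signed sum plus the integral over $t\in[0,1]$ of others. Each has expectation $O(\sqrt m)$, so $R_m\lesssim m^{-1/2}$.
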